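# Certain impedances of even degree $n$ need at least $3n-1$ energy storage elements in every RLC realization

Claude

*Autonomous unpublished manuscript*

**Abstract.** With ideal transformers, a positive-real function of McMillan degree $n$ can be realized using $n$ energy storage elements. Networks of resistors, inductors and capacitors alone (RLC networks) may need more. Hughes proved that almost all minimum functions of degree two need five. In this paper, we obtain a lower bound in every degree. For each $n\ge 2$, we construct minimum functions of degree $n$ whose RLC realizations all contain at least $3n-1$ energy storage elements if $n$ is even, and at least $3n-3$ if $n$ is odd. Neither the topology nor the number of resistors is restricted. The bounds also hold for all sufficiently accurate approximations of these functions, and hence on a non-empty open set of positive-real functions of degree $n$. In particular, the ratio $5/2$ found in degree two is not the worst case.

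**Index Terms.** Network synthesis, positive-real function, minimum function, minimal realization, lower bound, inerter.

## I. Introduction

How many energy storage elements are needed to build a given passive impedance? Brune [1] showed that every rational positive-real (PR) function is the impedance of a passive network, and that the McMillan degree suffices when transformers are available. Bott and Duffin [2] dispensed with the transformers at the price of extra inductors and capacitors. Reza, Pantell, Fialkow and Gerst (RPFG) [3]–[5] lowered that price slightly. The subject of this paper is how much of it is unavoidable.

The strongest answers concern degree two. Hughes and Smith [6] proved that a series-parallel realization of a biquadratic minimum function needs six energy storage elements. Hughes [7] then treated arbitrary RLC networks, and proved that five are needed outside an explicit exceptional set of such functions. This is the work closest to ours. In degree three, there are classifications of series-parallel networks with three energy storage elements [8] and of networks with at most five elements [9]. Bounds in arbitrary degree follow from the Cauchy index [10], but for an impedance these add up only to the McMillan degree. We know of no published lower bound for unrestricted RLC realizations of an impedance that exceeds $5/2$ times its degree.

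We prove that certain impedances of even degree $n$ need at least $3n-1$ energy storage elements, and that certain impedances of odd degree $n\geq 3$ need at least $3n-3$. In degree four, for example, the bound is eleven, which is more than the cost of two separate biquadratics. The excess arises because every resistor must be idle at every minimum frequency. By the force-current analogy [11], the same bounds apply to the total number of springs and inerters in a damper-spring-inerter network.

Our starting point is taken from [7]: at a minimum frequency, the resistors are *blocked*, meaning that their currents and voltages vanish. We also use duality combined with frequency inversion, as in [6], [7], [12], and the semialgebraic view of realizability in [13]. Our element values are Puiseux series in a large parameter; networks over non-Archimedean ordered fields have been studied in [14]. The new ingredient is a count of the dimensions of the spaces of blocked voltages and currents, which replaces the enumeration of graphs in [7].

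The paper is arranged as follows. Section II constructs the impedances, and Section III states the main results (Theorems 2 and 3). Section IV reduces these to a dimension count. Section V carries out the count at one minimum frequency. Section VI treats adjacent minimum frequencies and completes the proofs. Standard facts are collected in two appendices as numbered notes (A1, A2, etc.).

We use the following notation. We write $j=\sqrt{-1}$, and $\Re$ (resp., $\Im$) for the real (resp., imaginary) part. A real-rational function is PR if it is analytic with non-negative real part in the open right half plane. A *minimum function* is a non-zero PR function with no poles or zeros on $j\mathbb R\cup\infty$ whose real part vanishes at $j\omega$ for some $\omega>0$, called a *minimum frequency*. An RLC network is a finite one-port network with positive element values. Asymptotic notation refers to a parameter $t\to\infty$ unless stated otherwise. We write $f\lesssim g$ for $f=O(g)$, and $f\asymp g$ if both $f\lesssim g$ and $g\lesssim f$.

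## II. A Family of Minimum Functions

For $0<W<1$, let
$$
B(W,\sigma,z):=\frac{(W+\sigma^2)z+(1-W)\sigma}{W\big((1-W)\sigma z+1+W\sigma^2\big)} .
$$
This is the impedance of a Brune section [1] terminated in $z$. Indeed, $B=z_{11}-z_{12}^2/(z_{22}+z)$, where
$$
\begin{bmatrix}z_{11}&z_{12}\\ z_{12}&z_{22}\end{bmatrix}
=\frac1{1-W}\left(\frac1\sigma\begin{bmatrix}1&1\\1&1\end{bmatrix}+\sigma\begin{bmatrix}1/W&1\\1&W\end{bmatrix}\right).
$$
Both matrices on the right are positive semidefinite, so a PR termination gives a PR function. With a unit termination, we obtain the biquadratic
$$
h_W(s):=WB(W,s,1)=\frac{s^2+(1-W)s+W}{Ws^2+(1-W)s+1}.
$$
It satisfies
$$
h_W(s)-s=\frac{W(1-s)(1+s^2)}{Ws^2+(1-W)s+1},\qquad h_W(s)\,h_W(1/s)=1. \tag{1}
$$

Now fix $n\ge2$, and let $m:=\lfloor n/2\rfloor$. For $t>1$, put
$$
\omega_r:=t^{103r},\qquad W_r:=t^{-a_r},\qquad a_r:=\begin{cases}1,& r\text{ odd},\\ 2,& r\text{ even}.\end{cases}
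$$
Let $Z_{m+1}(s):=1$ if $n$ is even, and $Z_{m+1}(s):=(\omega_{m+1}+ts)/(\omega_{m+1}+s)$ if $n$ is odd. Define
$$
Z_r(s):=B\big(W_r,\,s/\omega_r,\,Z_{r+1}(s)\big)\quad(r=m,\dots,1),\qquad H_t:=Z_1. \tag{2}
$$

**Lemma 1.** *The following hold.*

1. *For $1\le r\le m$, we have $H_t(\omega_rs)=t^{3r-2}h_{W_r}(s)(1+O(t^{-90}))$, uniformly for $s\in[t^{-3},t^3]$ and for $|s-j|\le\frac12$.*
2. *For all large $t$, $H_t$ is a minimum function of McMillan degree $n$ with minimum frequencies $\omega_1,\dots,\omega_m$.*
3. *There are $n-m+1$ distinct integers $p$ for which $H_t(t^\theta)\asymp t^p$ for all $\theta$ in some interval of positive length.*

*Proof.* To show condition 1, we evaluate (2) at $\omega_rs$. At step $l$, write $\sigma=\omega_rs/\omega_l$, $W=W_l$ and $z=Z_{l+1}(\omega_rs)$.

For $l>r$, we have $\sigma=O(t^{-100})$, and descending induction gives $Z_l(\omega_rs)=1+O(t^{-98})$. It follows that $Z_r(\omega_rs)=W_r^{-1}h_{W_r}(s)(1+O(t^{-98}))$. There is no cancellation in this step. For $s>0$, all terms are positive. On the disc, the numerator and denominator of $h_{W_r}$ tend to $s(s+1)$ and $s+1$.

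For $l<r$, we use
$$
B(W,\sigma,z)=\frac z{W^2}\cdot\frac{1+W/\sigma^2+(1-W)/(\sigma z)}{1+1/(W\sigma^2)+(1-W)z/(W\sigma)} . \tag{3}
$$
Here $|\sigma|\ge t^{103(r-l)-3}$ and, inductively, $1\lesssim|z|\lesssim t^{4(r-l)}$. The last fraction is therefore $1+O(t^{-90})$. Since $2(a_1+\dots+a_{r-1})+a_r=3r-2$, condition 1 follows.

For condition 2, write $Z_{m+1}=P_{m+1}/Q_{m+1}$ in lowest terms. With $\sigma=s/\omega_r$ and $W=W_r$, set
$$
\begin{bmatrix}P_r\\Q_r\end{bmatrix}:=\begin{bmatrix}1+\sigma^2/W&(1-W)\sigma/W\\(1-W)\sigma&1+W\sigma^2\end{bmatrix}\begin{bmatrix}P_{r+1}\\Q_{r+1}\end{bmatrix}.
$$
Then $H_t=P_1/Q_1$, and both polynomials have degree $n$. The matrix has determinant $(1+\sigma^2)^2$, and on the imaginary axis
$$
\Re(P_r\overline{Q_r})=(1+\sigma^2)^2\,\Re(P_{r+1}\overline{Q_{r+1}}).
$$
Thus, any common zero of $P_1$ and $Q_1$, and any imaginary axis zero of either, is among the points $\pm j\omega_r$. The preceding estimates show that, for large $t$, no numerator or denominator in (2) vanishes at these points. This proves condition 2.

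For condition 3, note that $h_{W_r}(s)\asymp W_r$ on $[t^{-3},t^{-2}]$, and $h_{W_r}(s)\asymp1/W_r$ on $[t^2,t^3]$. Condition 1 then gives the values $p=2(a_1+\dots+a_r)$ for $r=0,\dots,m$. If $n$ is odd, then $Z_{m+1}(\omega_{m+1}s)\asymp t$ for $s\in[1,t]$, and (3) gives the further value $p=2(a_1+\dots+a_m)+1$. ∎

## III. Lower Bounds for RLC Realizations

Let
$$
b(n):=n+4\lfloor n/2\rfloor-1=\begin{cases}3n-1,&n\text{ even},\\3n-3,&n\text{ odd}.\end{cases}
$$
Our main results are the next two theorems, whose proofs are at the end of Section VI.

**Theorem 2.** *For each $n\ge2$, there is a $t_0$ such that the following holds for all $t>t_0$. The function $H_t$ in (2) is a minimum function of McMillan degree $n$, and every RLC network with impedance $H_t$ contains at least $b(n)$ energy storage elements.*

**Theorem 3.** *Let $n\ge2$ and $t>t_0$. There is an $\epsilon>0$ such that every RLC network whose impedance $Z$, of any degree, satisfies $|Z(s)-H_t(s)|<\epsilon$ for all $s\in[1,2]$ contains at least $b(n)$ energy storage elements. In particular, there is a non-empty open set of coefficient vectors in $\mathbb R^{2n+1}$ for which*
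$$
\frac{p_ns^n+\dots+p_0}{s^n+q_{n-1}s^{n-1}+\dots+q_0}
$$
*is PR, has McMillan degree $n$, and has no RLC realization with fewer than $b(n)$ energy storage elements.*

We have $b(2)=5$, which is the bound in [7] and is attained by the RPFG networks. We have $b(n)>5n/2$ for $n=4$ and for every $n\ge6$, and $b(n)/n\to3$.

The scope of these theorems differs from that of [7] in one respect. That paper determines the cost of every biquadratic minimum function, whereas we bound the cost of particular functions and their neighbors. We do not estimate $t_0$ or $\epsilon$, and we do not claim that $b(n)$ is sharp for $n>2$. For comparison, $b(3)=6$ and $b(4)=11$, while the RPFG procedure uses at most $7$ and $15$ energy storage elements in these degrees.

In outline, the argument runs as follows. Let $V$ (resp., $I$) be the space of voltages (resp., currents) that satisfy Kirchhoff's laws and vanish on all resistors. A network realizing $H_t$ needs at least $\dim V+\dim I+n-m$ energy storage elements (Lemma 4). Each minimum frequency accounts for two dimensions of $V$ and two of $I$ (Lemma 7). Each pair of adjacent minimum frequencies accounts for one more (Lemma 9). The total is $4m+(m-1)+(n-m)=b(n)$.

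## IV. Blocked Voltages and Currents

From here through Lemma 9, we consider a family of networks with impedance $H_t$, defined for all large $t$. The networks share one connected graph with fixed element types, and their element values are semialgebraic in $t$. The proof of Theorem 2 will reduce to this situation.

By note B1, each quantity formed below is either eventually zero or asymptotic to $\kappa t^p$ with $\kappa\ne0$ and $p\in\mathbb Q$. We call $p$ its *order*. In particular, bounded quantities converge.

Let $\mathcal L$ (resp., $\mathcal C$) be the set of inductors (resp., capacitors), and let $k:=|\mathcal L|+|\mathcal C|$. Vectors are indexed by $\{0\}\cup\mathcal L\cup\mathcal C$, where $0$ refers to the driving point. We use the non-degenerate bilinear form
$$
[v,i]:=v_0i_0-\sum_{e\in\mathcal L\cup\mathcal C}v_ei_e .
$$
Let $V\subset\mathbb R^{k+1}$ (resp., $I\subset\mathbb R^{k+1}$) consist of the vectors that satisfy Kirchhoff's voltage (resp., current) law when extended by zero on the resistors. These spaces do not depend on $t$.

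Let $v(s)$ and $i(s)$ be the voltages and currents at complex frequency $s$ when $i_0=1$. By note A1,
$$
[V,I]=0,\qquad[V,i(s)]=0,\qquad[v(s),I]=0. \tag{4}
$$

**Lemma 4.** $k\ge\dim V+\dim I+n-m$.

*Proof.* For each integer $p$ in condition 3 of Lemma 1, choose a rational $\theta$ in the corresponding interval so that no energy storage element has impedance of order $p$ at $s_p:=t^\theta$. This excludes only finitely many $\theta$.

If $z_e$ is the impedance of such an element at $s_p$, then note A2 gives
$$
0\le v_e(s_p)i_e(s_p)\le\min\{z_e,\;H_t(s_p)^2/z_e\}=o(H_t(s_p)).
$$
So the diagonal entries of the matrix $M_{pq}:=[v(s_p),i(s_q)]/H_t(s_p)$ tend to $1$. All entries are bounded, again by A2. By A1, $[v(s_p),i(s_q)]$ is symmetric in $p$ and $q$, so $M_{pq}\to0$ when $p>q$. Thus $M$ is invertible for large $t$.

By (4), the $n-m+1$ vectors $v(s_p)$ are then linearly independent modulo $V$. Together with $V$, they lie in the annihilator of $I$, which has dimension $k+1-\dim I$. ∎

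Next, we normalize at each minimum frequency. For $1\le r\le m$, *frame $r$* is the system of units in which frequencies are divided by $\omega_r$ and impedances by $\Im H_t(j\omega_r)$. Since $h_W(j)=j$, the latter quantity is $t^{3r-2}(1+O(t^{-90}))$.

Within a frame, $L_e$, $C_e$, $v(s)$ and $i(s)$ denote normalized quantities. We write $G$ for the normalized impedance, and put $a:=a_r$ and $W:=W_r$. On passing from frame $r-1$ to frame $r$, all inductances are multiplied by one factor asymptotic to $t^{100}$, and all capacitances by one factor asymptotic to $t^{106}$.

**Lemma 5.** *In each frame, the following hold.*

1. *For $s>0$, we have $i_0(s)=1$, $v_0(s)=G(s)$ and $[v(s),i(s)]\ge0$. Also, $v_e=sL_ei_e$ on $\mathcal L$, $i_e=sC_ev_e$ on $\mathcal C$, $|i_e(s)|\le1$, and $|v_e(s)|\le G(s)$.*
2. *$G(s)=h_W(s)(1+O(t^{-90}))$, uniformly on $[t^{-3},t^3]$.*
3. *There are $u\in V$ and $y\in I$ with $u_0=y_0=1$, $u_e=L_ey_e$ on $\mathcal L$, and $y_e=-C_eu_e$ on $\mathcal C$, such that*
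$$
\sum_{\mathcal L}L_ey_e^2=1+O(W),\qquad\sum_{\mathcal C}C_eu_e^2=O(W).
$$

*Proof.* Conditions 1 and 2 follow from notes A1 and A2 and Lemma 1.

For condition 3, hold $t$ fixed. By A1, for $\Re s>0$,
$$
\Re G(s)=\sum_{\text{resistors}}R_e|i_e(s)|^2+\Re(s)\Big(\sum_{\mathcal L}L_e|i_e(s)|^2+\sum_{\mathcal C}C_e|v_e(s)|^2\Big).
$$
Put $s=j+\delta$ and let $\delta\downarrow0$. Since $G(j)=j$, the left side is $\delta\,\Re G'(j)+O(\delta^2)$. Hence no current or voltage has a pole at $j$, those of the resistors vanish there, and the expression in parentheses is at most $\Re G'(j)$ at $s=j$.

Take $u:=\Im v(j)\in V$ and $y:=\Re i(j)\in I$. These satisfy the stated element relations. Denote the two sums in condition 3 by $E_L$ and $E_C$. Then $E_L+E_C\le\Re G'(j)$, and $[u,y]=0$ gives $E_L-E_C=1$. Finally, Lemma 1, equation (1) and Cauchy's estimate give $G'(j)=1+O(W)$ as $t\to\infty$. ∎

The next lemma compares the blocked pair $(u,y)$ with the response at real frequencies.

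**Lemma 6.** *In each frame, let $\Phi(s):=\sum_{\mathcal C}u_ei_e(s)$. Then $\Phi(2W)-\Phi(W)\sim-W^2$. Moreover, for each fixed $s>0$,*
$$
\frac{\Phi(s)}W\to\frac{s(s-1)}{s+1}, \tag{5}
$$
$$
\sum_{\mathcal L}L_e\big(i_e(s)-y_e\big)^2+\sum_{\mathcal C}C_ev_e(s)^2=O(W). \tag{6}
$$

*Proof.* Let $\Psi(s):=\sum_{\mathcal L}L_ey_ei_e(s)$. The relations $[u,i(s)]=0$ and $[v(s),y]=0$ read $1=\Psi+\Phi$ and $G=s\Psi-\Phi/s$. Hence
$$
\Phi(s)=\frac{s\,(s-G(s))}{1+s^2}.
$$
The two assertions about $\Phi$ follow from (1) and condition 2 of Lemma 5.

For fixed $s$, we now have $\Psi(s)=1+O(W)$. Also, $[v(s),i(s)]\ge0$ gives
$$
\sum_{\mathcal L}L_ei_e(s)^2+\sum_{\mathcal C}C_ev_e(s)^2\le G(s)/s=1+O(W).
$$
Expanding the squares in (6) and using condition 3 of Lemma 5 completes the proof. ∎

**Duality.** Lemmas 6–9 use only (4), Lemma 5, the rule for changing frames, and the fact that the $a_r$ alternate between $1$ and $2$. These properties are preserved by the following transformation:

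- interchange $V$ with $I$, and $u$ with $y$;
- replace $L_e$ and $C_e$ by their reciprocals;
- replace $\big(v(s),\,i(s),\,G(s)\big)$ by $\big(i(1/s),\,v(1/s),\,1\big)/G(1/s)$;
- reverse the order of the frames.

For condition 2 of Lemma 5, this follows from the second identity in (1). So each of Lemmas 6–9 has a dual. The transformation is algebraic, and does not require the network to be planar.

## V. A Single Minimum Frequency

We now choose bases of $V$ and $I$, and allocate each basis vector to at most one minimum frequency.

The *level* $x_e$ of an element in frame $r$ is the order of $L_e$ for an inductor, and the order of $1/C_e$ for a capacitor. Increasing $r$ by one raises all inductor levels by $100$ and lowers all capacitor levels by $106$. We use this rule to define levels for every integer $r$. For $1\le r\le m$ and fixed $s>0$, Lemmas 5 and 6 give
$$
|u_e|\lesssim t^{x_e/2},\quad|y_e|\lesssim t^{-x_e/2},\quad|i_e(s)-y_e|\lesssim t^{-(x_e+a)/2}\qquad(e\in\mathcal L), \tag{7}
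$$
$$
|u_e|,\,|v_e(s)|\lesssim t^{(x_e-a)/2},\qquad|y_e|,\,|i_e(s)|\lesssim t^{-(x_e+a)/2}\qquad(e\in\mathcal C). \tag{8}
$$

The *band* of an inductor is the integer $r$ for which its level lies in $[-50,50]$. If two integers qualify, we take the smaller. The proofs work equally with the larger, so this convention does not affect duality.

Consider the subspaces of $V$ defined by vanishing on all inductors below a given level. These form a chain. The capacitors define a second chain in the same way. By note B2, there is a basis $\mathcal B_V$ of $V$, independent of $t$ and of the frame, such that each subspace in either chain is spanned by a subset of $\mathcal B_V$. Dually, choose a basis $\mathcal B_I$ of $I$ adapted to vanishing on the inductors, and on the capacitors, *above* a given level.

For $c\in\mathcal B_V$, let $\ell(c)$ (resp., $\gamma(c)$) be the least level of an inductor (resp., capacitor) in the support of $c$, or $+\infty$ if there is none. For $d\in\mathcal B_I$, let $\ell(d)$ and $\gamma(d)$ be the corresponding greatest levels, or $-\infty$ if there is none. We will repeatedly use the following fact.

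> $(*)$ If $\ell(c)$ is finite, then the coefficient of $c$ in a vector $w\in V$ is a fixed linear combination of the entries of $w$ on inductors of level at most $\ell(c)$. The same holds for capacitors and $\gamma(c)$.

Indeed, the subspace on which those entries vanish is spanned by basis vectors other than $c$.

Basis vectors whose support contains no inductor will not be counted. For any other vector in either basis, let $\beta$ be the band of an inductor of level $\ell$, and let
$$
\tau:=r+\frac{\gamma-\ell}{206}\in[-\infty,\infty].
$$
Neither $\beta$ nor $\tau$ depends on the frame $r$. Informally, $\tau$ locates the frequency at which the extreme inductor and capacitor in the support would resonate. We define the *class* of a basis vector to be
$$
\min\{\beta,\lceil\tau\rceil+1\}\ \text{ in }\mathcal B_V,\qquad\max\{\beta,\lfloor\tau\rfloor-1\}\ \text{ in }\mathcal B_I .
$$
These two definitions are dual. Let $\nu_r$ (resp., $\iota_r$) be the number of vectors of class $r$ in $\mathcal B_V$ (resp., $\mathcal B_I$). Note that $c\in\mathcal B_V$ has class $r$ whenever, in frame $r$,
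$$
|\ell(c)|\le8\quad\text{and}\quad\gamma(c)\ge-8. \tag{9}
$$

**Lemma 7.** *Let $1\le r\le m$. Then $\nu_r\ge2$. If $\nu_r=2$, then the vectors of class $r$ in $\mathcal B_V$ can be labelled $c',c''$ so that the following hold in frame $r$.*

1. *$\ell(c')=0$, $\gamma(c')\ge a$, and $\ell(c'')\le\gamma(c'')=-a$.*
2. *If $c\in\mathcal B_V\setminus\{c',c''\}$ is non-zero on an inductor of band at least $r$, then $\ell(c)\le-50$ or $\gamma(c)\le-362$.*
3. *On inductors of band at least $r$, we have $u_e=\lambda'c'_e+\lambda''c''_e+O(t^{-25})$, where $|\lambda'|\asymp1$ and $|\lambda''|\asymp W$.*
4. *The limit of $W^{-1}\sum_{e\in\mathcal C,\;x_e<a}u_ei_e(s)$ exists for each $s>0$, and is a bounded function of $s$.*

*Proof.* Write $u=\sum_{c\in\mathcal B_V}\lambda_cc$, and abbreviate $\ell(c),\gamma(c)$ to $\ell,\gamma$. By $(*)$, (7) and (8),
$$
|\lambda_c|\lesssim\min\{t^{\ell/2},\,t^{(\gamma-a)/2}\}. \tag{10}
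$$
Define
$$
J_c(s):=\sum_{\mathcal C}c_ei_e(s)=c_0-\sum_{\mathcal L}c_ei_e(s),
$$
where the second equality follows from (4). Then $\Phi=\sum_c\lambda_cJ_c$, and $J_c$ is constant unless both $\ell$ and $\gamma$ are finite. By condition 1 of Lemma 5, there is a $K$, independent of $s$ and $t$, such that
$$
|J_c(s)|\le K\min\{1,\;sG(s)t^{-\gamma}\},\qquad|J_c(s)-c_0|\le K\,\frac{G(s)}s\,t^{-\ell}. \tag{11}
$$

**The vector $c'$.** Some inductor satisfies $L_ey_e^2\asymp1$. By (6), it also satisfies $L_ei_e(1)^2\asymp1$. Both $i_e(1)$ and $v_e(1)=L_ei_e(1)$ are bounded, so $x_e=0$ and $|u_e|\asymp1$.

Hence some $c'\in\mathcal B_V$ has $c'_e\ne0$ and $|\lambda_{c'}|\gtrsim1$. Then $\ell(c')\le0$, and (10) forces $\ell(c')=0$, $\gamma(c')\ge a$ and $|\lambda_{c'}|\asymp1$. By (9), $c'$ has class $r$.

**The vector $c''$.** By Lemma 6, some $c''\in\mathcal B_V$ satisfies
$$
|\lambda_{c''}|\,|J_{c''}(2W)-J_{c''}(W)|\gtrsim W^2 .
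$$
Since $G(W)\asymp G(2W)\asymp W$, (11) bounds the second factor by a constant times $\min\{1,W^2t^{-\gamma},t^{-\ell}\}$. The order $p$ of $\lambda_{c''}$ therefore satisfies
$$
p\ge-2a,\qquad p\ge\gamma,\qquad p\ge\ell-2a .
$$
Also, $2p\le\ell$ and $2p\le\gamma-a$ by (10). Together, these inequalities give
$$
-2a\le p\le-a,\qquad-3a\le\gamma\le-a,\qquad-4a\le\ell\le a .
$$
So $c''\ne c'$, and $c''$ has class $r$ by (9). This proves that $\nu_r\ge2$.

**Limits at fixed frequency.** For fixed $s>0$, (8) gives $|J_c(s)|\lesssim t^{-(\gamma+a)/2}$. By (10), the limit
$$
f_c(s):=\lim\lambda_cJ_c(s)/W
$$
is therefore finite for every $c\in\mathcal B_V$.

Suppose that $f_c(s)\ne f_c(s')$ for some $s,s'>0$, and let $\Delta:=|J_c(s)-J_c(s')|$. Then $|\lambda_c|\Delta\asymp W$, so both upper bounds are attained:
$$
|\lambda_c|\asymp t^{(\gamma-a)/2},\qquad\Delta\asymp t^{-(\gamma+a)/2}.
$$
But $\Delta\lesssim\min\{1,t^{-\gamma}\}$ by (11), and $\Delta\lesssim t^{-(\ell+a)/2}$ by (7). Using (10) once more, we find that, whenever $f_c$ is non-constant,
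$$
|\gamma|\le a,\qquad\gamma-a\le\ell\le\gamma,\qquad|\lambda_c|\asymp t^{(\gamma-a)/2}. \tag{12}
$$
In particular, such a vector $c$ has class $r$. For the rest of the proof, assume that $\nu_r=2$.

**Proof of 1.** All the $f_c$ other than $f_{c'}$ and $f_{c''}$ are constant. By (5),
$$
f_{c'}(s)+f_{c''}(s)=\frac{s(s-1)}{s+1}+\text{constant}.
$$
By (11), $|f_{c'}(s)|$ is at most a constant times $s^2$. The right side has non-zero derivative at $s=0$, so $f_{c''}$ is non-constant. Since $\gamma(c'')\le-a$, (12) gives $\ell(c'')\le\gamma(c'')=-a$ and $|\lambda_{c''}|\asymp W$.

**Proof of 2.** Such a vector has $\beta\ge r$. If $\beta>r$, then $\ell\le-50$. If $\beta=r$, then $\tau\le r-2$, because the class of $c$ is not $r$. In that case, $\gamma\le\ell-412\le-362$.

**Proof of 3.** By (10), the vectors in condition 2 have coefficients $O(t^{-25})$. Take $\lambda':=\lambda_{c'}$ and $\lambda'':=\lambda_{c''}$.

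**Proof of 4.** Only vectors with $\gamma(c)<a$ contribute to the sum, and these have $\lambda_c\to0$ by (10). Capacitors of level at least $a$ have $|i_e(s)|\lesssim W$, so their contribution to $\lambda_cJ_c(s)/W$ tends to zero for these vectors. The limit in question is therefore $\sum_{\gamma(c)<a}f_c(s)$. Its only non-constant term is $f_{c''}$, which is bounded because $|J_{c''}|\le K$ and $|\lambda_{c''}|\asymp W$. ∎

By duality, $\iota_r\ge2$. Moreover, if $\iota_r=2$, then the two vectors $d',d''$ of class $r$ in $\mathcal B_I$ satisfy $\ell(d'),\ell(d'')\ge0$ in frame $r$, and
$$
y_e=\mu'd'_e+\mu''d''_e+O(t^{-25})\quad\text{on inductors of band at most }r, \tag{13}
$$
where $|\mu'|\asymp1$ and $|\mu''|\asymp W_r$.

## VI. Adjacent Minimum Frequencies

In this section, we show that $\iota_{r-1}$ and $\nu_r$ cannot both equal two. The bounds in note A2 need not hold at imaginary frequencies, so we first exclude large resonant currents and voltages.

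**Lemma 8.** *Let $2\le r\le m$, and suppose that $\iota_{r-1}=\nu_r=2$. Then the vector $y$ of frame $r-1$ and the vector $u$ of frame $r$ are bounded.*

*Proof.* The two claims are dual, so we consider only $y$, and work in frame $r-1$. Suppose that the greatest order $p$ of an entry of $y$ is positive. Then $z:=\lim t^{-p}y$ is a non-zero vector of $I$ with $z_0=0$. Let $x$ be the greatest level in its support. By (7) and (8), $x\le-2p<0$.

Let $S$ be the set of energy storage elements of level at most $x$. Since $|u_e|\asymp t^{x_e}|y_e|$, the restriction of $t^{-p-x}u$ to $S$ converges. The restrictions to $S$ of the vectors in $V$ form a subspace, so the limit is the restriction of some $w\in V$.

The vector $w$ vanishes at levels below $x$. At level $x$, the entry $w_e$ is a positive (resp., negative) multiple of $z_e$ if $e$ is an inductor (resp., capacitor). Hence $[w,z]=0$ gives
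$$
\sum_{\mathcal L}w_ez_e=-\sum_{\mathcal C}w_ez_e>0. \tag{14}
$$

Expand $w$ in $\mathcal B_V$. Every vector that occurs has $\ell,\gamma\ge x$. By (14), one of them, $c$, satisfies $\sum_{\mathcal L}c_ez_e\ne0$. Since $[c,z]=0$ and $z_0=0$, we also have $\sum_{\mathcal C}c_ez_e\ne0$. As $z$ vanishes at levels above $x$, it follows that $\ell(c)=\gamma(c)=x$.

Similarly, expand $z$ in $\mathcal B_I$. Every vector $d$ that occurs has $\ell,\gamma\le x$. It also has $d_0=0$, because $[v(1),d]=0$, $G(1)\to1$, and $|v_e(1)|\lesssim t^x\to0$ on $S$. By (14), one such $d$ satisfies $\sum_{\mathcal L}w_ed_e\ne0$. The same reasoning then gives $\ell(d)=\gamma(d)=x$.

Thus $c$ and $d$ both have $\tau=r-1$, and they share a value $\beta\ge r-1$. There are two cases.

- If $\beta=r-1$, then $d$ has class $r-1$. But $\ell(d)<0$, contrary to the dual of Lemma 7.
- If $\beta\ge r$, then $c$ has class $r$. But both vectors of that class have $\tau\ge r$, by condition 1 of Lemma 7.

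Each case is a contradiction. ∎

**Lemma 9.** *For $2\le r\le m$, we have $\iota_{r-1}+\nu_r\ge5$.*

*Proof.* Suppose not, so that $\iota_{r-1}=\nu_r=2$. We work in frame $r$, and write $\hat y$ for the vector $y$ of frame $r-1$. By Lemma 8, $u$ and $\hat y$ are bounded.

**Step 1: An inductor links the two frequencies.** Applying (8) in both frames gives
$$
|u_e|\lesssim t^{x_e/2},\qquad|\hat y_e|\lesssim t^{-(x_e+106)/2}\qquad(e\in\mathcal C). \tag{15}
$$
So $[u,\hat y]=0$ implies that $\sum_{\mathcal L}u_e\hat y_e\to1$. Hence some inductor $e^*$ has $|u_{e^*}|\asymp|\hat y_{e^*}|\asymp1$.

Applying (7) in both frames gives $0\le x_{e^*}\le100$, so $e^*$ has band $r$ or $r-1$. Duality preserves our hypothesis and exchanges these two cases. We may therefore assume that $e^*$ has band $r$.

**Step 2: The two voltage vectors are asymptotically proportional on band $r$.** A scalar multiple $\hat u\in V$ of the vector $u$ of frame $r-1$ satisfies
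$$
\hat u_e=L_e\hat y_e\ \text{ on }\mathcal L,\qquad|\hat u_e|\lesssim t^{206}|\hat y_e|/C_e\ \text{ on }\mathcal C .
$$
Write $\hat u=\sum_c\alpha_cc$. Since $\hat y$ is bounded, $(*)$ gives
$$
|\alpha_c|\lesssim\min\{t^{\ell(c)},\,t^{\gamma(c)+206}\}.
$$
Let $\alpha':=\alpha_{c'}$, which is bounded. By conditions 1–3 of Lemma 7, on inductors of band $r$ we have
$$
\hat u_e=\alpha'c'_e+o(1),\qquad u_e=\lambda'c'_e+o(1).
$$
Moreover, $|\hat u_{e^*}|\asymp t^{x_{e^*}}\ge1$, so $|\alpha'|\asymp1$. Define
$$
z:=y-(\lambda'/\alpha')\,\hat y\in I .
$$
Then
$$
L_ez_e=u_e-(\lambda'/\alpha')\hat u_e\to0\quad\text{on inductors of band }r. \tag{16}
$$

**Step 3: A blocked current that avoids the inductors of high level.** Let $F$ be the set of energy storage elements of level at least $a$. It has three parts.

- On capacitors in $F$, we have $y_e=O(W)$ by (8), and $z_e=y_e+o(W)$ by (15).
- On inductors in $F$ of band $r$, we have $z_e=o(W)$ by (16).
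- The other inductors in $F$ have band at most $r-1$. On these, $y_e=O(t^{-25})$ by (7), and $\hat y_e$ is given by (13) for frame $r-1$.

Define $g\in\mathbb R^F$ by $g_e:=\lim y_e/W$ on capacitors and $g_e:=0$ on inductors. We have shown that
$$
z|_F=Wg+\theta'g'+\theta''g''+o(W),
$$
where $g',g''\in\mathbb R^F$ are fixed vectors, $|\theta'|\asymp1$, and $|\theta''|\asymp W_{r-1}$.

Let $\xi$ be any linear functional on $\mathbb R^F$ that annihilates the restrictions of the vectors in $I$. Then
$$
W\xi(g)+\theta'\xi(g')+\theta''\xi(g'')=o(W).
$$
The scalars $W$, $\theta'$ and $\theta''$ have distinct orders, because $a_{r-1}\ne a_r$. Hence $\xi(g)=0$. As $\xi$ was arbitrary, there is a fixed vector $d\in I$ with $d|_F=g$.

**Step 4: The contradiction.** Fix $s>0$, and consider the terms of $[v(s),d]=0$.

- At the driving point, $v_0(s)\to s$.
- On capacitors outside $F$, $v_e(s)\to0$ by (8).
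- On inductors outside $F$, $v_e(s)-su_e=sL_e(i_e(s)-y_e)\to0$ by (7), and $u_e$ converges.
- On inductors in $F$, $d_e=0$.

So there is a constant $\kappa$, independent of $s$, such that $\sum_{\mathcal C\cap F}g_ev_e(s)\to\kappa s$. On capacitors, $u_ei_e(s)=-sy_ev_e(s)$, and $v_e(s)$ is bounded. Therefore
$$
W^{-1}\sum_{\mathcal C\cap F}u_ei_e(s)\to-\kappa s^2 .
$$
Subtracting this from (5), and using condition 4 of Lemma 7, we find that
$$
\frac{s(s-1)}{s+1}+\kappa s^2
$$
is bounded on $s>0$. This is false for every $\kappa$. ∎

We can now prove the main results.

*Proof of Theorem 2.* The first assertion is condition 2 of Lemma 1.

Suppose that $H_t$ has a realization with fewer than $b(n)$ energy storage elements for an unbounded set of $t$. By note A3, we may assume that these realizations share one connected graph and one assignment of element types, with $k<b(n)$ energy storage elements.

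The coefficients of $H_t$ are rational in $t$. So the pairs consisting of $t$ and positive element values realizing $H_t$ on this graph form a semialgebraic set. By note B1, there is a semialgebraic choice of such values for all large $t$. This is the situation of Section IV.

Each basis vector has at most one class. By Lemma 7, its dual, and Lemma 9,
$$
\dim V+\dim I\ \ge\ \nu_1+\sum_{r=2}^m(\iota_{r-1}+\nu_r)+\iota_m\ \ge\ 5m-1 .
$$
Lemma 4 then gives $k\ge n+4m-1=b(n)$, which is a contradiction. ∎

*Proof of Theorem 3.* If no such $\epsilon$ existed, then $H_t$ would be the limit on $[1,2]$ of impedances of networks with at most $b(n)-1$ energy storage elements. By note A4, $H_t$ would have such a realization, contrary to Theorem 2.

Next, $H_t+\epsilon/2$ has McMillan degree $n$, has all of its poles in the open left half plane, has positive real part on $j\mathbb R\cup\infty$, and is within $\epsilon$ of $H_t$ on $[1,2]$. Each of these properties persists under small changes of the $2n+1$ coefficients. This gives the required open set. ∎

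## VII. Conclusions

For every $n\ge2$, we found a non-empty open set of PR functions of degree $n$ whose RLC realizations need at least $3n-1$ energy storage elements if $n$ is even, and at least $3n-3$ if $n$ is odd. The non-minimality established in [7] therefore occurs in every degree from two onwards and persists under perturbation, and its worst-case ratio to the degree is asymptotically at least three. For even $n$, the bound amounts to five elements for each minimum frequency and one more for each adjacent pair. We have not determined the exact worst case for any $n>2$.

## Appendix A: Facts About RLC Networks

These facts are classical. We refer to [15] for the maximum principle and the variational principles for resistive networks.

**A1.** In a connected RLC network, a unit driving-point current determines unique element currents and voltages for $\Re s>0$, and these are rational in $s$. Tellegen's theorem states that $v_0i_0=\sum_ev_ei_e$, summed over all elements, for any voltages and any currents satisfying the respective Kirchhoff laws. This gives (4), and also
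$$
[v(s),i(s')]=\sum_{\text{resistors}}R_e\,i_e(s)\,i_e(s').
$$

**A2.** For real $s>0$, every element has positive impedance, and the *no-gain property* holds: $|v_e(s)|\le|v_0(s)|$ and $|i_e(s)|\le|i_0(s)|$. The first bound is the maximum principle for vertex potentials. For the second, suppose that $i_e\neq0$, and split the vertices at a potential strictly between those at the ends of $e$. All element currents across this cut flow in the same direction, and their total is the driving-point current.

**A3.** Up to preservation of the impedance, networks with at most $k$ energy storage elements can be taken from a finite list of connected graphs with assigned element types. To see this, discard loops and all components not containing the terminals. Remove each non-terminal vertex incident only with resistors by a star-mesh transformation, and merge parallel resistors. At most $2k+2$ vertices remain, with at most one resistor between any two.

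**A4.** Let $Z$ be a non-zero PR function that is the pointwise limit on $[1,2]$ of impedances $Z_\nu$ of networks with at most $k$ energy storage elements. Then $Z$ has such a realization.

Indeed, by A3 we may pass to a subsequence with a fixed graph and element types, in which the impedance of each element at $s=1$ converges in $[0,\infty]$. Short the elements with limit $0$, open those with limit $\infty$, and give the others their limiting values. Let $Z_*$ be the resulting impedance, allowing the values $0$ and $\infty$.

Fix $s\in[1,2]$. A unit flow in the limiting network lifts to a unit flow avoiding the opened elements, so Thomson's principle gives $\limsup_\nu Z_\nu(s)\le Z_*(s)$. A potential lifts to one that is constant across the shorted elements, so Dirichlet's principle gives $\limsup_\nu1/Z_\nu(s)\le1/Z_*(s)$. Thus $Z_*=Z$ on $[1,2]$, and hence identically.

## Appendix B: Algebraic Facts

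**B1.** Sets defined by first-order formulas in real polynomial equations and inequalities are semialgebraic. We use three further properties of such sets [16], [17].

1. A semialgebraic subset of $\mathbb R$ that is unbounded above contains a half-line.
2. If $A\subset\mathbb R\times\mathbb R^N$ is semialgebraic, then there is a semialgebraic map on the projection of $A$ to $\mathbb R$ whose graph lies in $A$.
3. A real semialgebraic function on a half-line $(t_1,\infty)$ is either eventually zero or asymptotic to $\kappa t^p$, with $\kappa\ne0$ and $p\in\mathbb Q$.

**B2.** For any two chains of subspaces of a finite-dimensional vector space, there is a basis such that every subspace in either chain is spanned by a subset of that basis. This is the Bruhat decomposition, applied to complete flags refining the two chains.

## References

[1] O. Brune, "Synthesis of a finite two-terminal network whose driving-point impedance is a prescribed function of frequency," *J. Math. Phys.*, vol. 10, pp. 191–236, 1931.

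[2] R. Bott and R. J. Duffin, "Impedance synthesis without use of transformers," *J. Appl. Phys.*, vol. 20, p. 816, 1949.

[3] F. M. Reza, "Synthesis without ideal transformers," *J. Appl. Phys.*, vol. 25, pp. 807–808, 1954.

[4] R. H. Pantell, "A new method of driving point impedance synthesis," *Proc. IRE*, vol. 42, p. 861, 1954.

[5] A. Fialkow and I. Gerst, "Impedance synthesis without mutual coupling," *Quart. Appl. Math.*, vol. 12, pp. 420–422, 1955.

[6] T. H. Hughes and M. C. Smith, "On the minimality and uniqueness of the Bott-Duffin realization procedure," *IEEE Trans. Autom. Control*, vol. 59, no. 7, pp. 1858–1873, 2014.

[7] T. H. Hughes, "Why RLC realizations of certain impedances need many more energy storage elements than expected," *IEEE Trans. Autom. Control*, vol. 62, no. 9, pp. 4333–4346, 2017. arXiv:1611.06258.

[8] T. H. Hughes, "Minimal series-parallel network realizations of bicubic impedances," arXiv:1804.01493, 2018.

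[9] K. Wang and M. Z. Q. Chen, "Passive mechanical realizations of bicubic impedances with no more than five elements for inerter-based control design," arXiv:2108.10482, 2021.

[10] T. H. Hughes and M. C. Smith, "Algebraic criteria for circuit realisations," in *Mathematical System Theory: Festschrift in Honor of Uwe Helmke*, K. Hüper and J. Trumpf, Eds. CreateSpace, 2012.

[11] M. C. Smith, "Synthesis of mechanical networks: the inerter," *IEEE Trans. Autom. Control*, vol. 47, no. 10, pp. 1648–1662, 2002.

[12] J. Z. Jiang and M. C. Smith, "Regular positive-real functions and five-element network synthesis for electrical and mechanical networks," *IEEE Trans. Autom. Control*, vol. 56, no. 6, pp. 1275–1290, 2011.

[13] T. H. Hughes, A. Morelli, and M. C. Smith, "On a concept of genericity for RLC networks," in *Proc. Int. Symp. Mathematical Theory of Networks and Systems*, Hong Kong, 2018.

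[14] A. Muranova, "Effective impedance over ordered fields," arXiv:1907.13239, 2019.

[15] P. G. Doyle and J. L. Snell, *Random Walks and Electric Networks*. Mathematical Association of America, 1984.

[16] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.

[17] L. van den Dries, *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
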